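# A Short Convergence Proof for the Izmailov–Solodov Newton Method under Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proposed a Newton method for constrained optimization that needs no constraint qualification. They proved that it converges superlinearly when started near a primal-dual solution satisfying the second-order sufficient condition, if the data are twice differentiable with second derivatives continuous at the solution. The rate is quadratic if the second derivatives are locally Lipschitz continuous. We give a short, self-contained proof under the same assumptions. For equality constraints, we first analyze an idealized version of the method, which uses the exact projector onto the degenerate dual directions. Its first step yields the error bound that the original proof imports. Two matrix inequalities then show that the computed projector is close to the exact one, with no need to identify the rank or to invoke spectral perturbation theory. The extension to mixed equality and inequality constraints is also proved in full.

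**Key words.** degenerate constraints, second-order sufficiency, Newton method, error bound, singular-value decomposition

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

The subject of this paper is the local solution of the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0,\ \ G(x)\le 0, \tag{1.1}
$$

with $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$, and $G:\mathbf R^n\to\mathbf R^m$. Throughout, $f$, $F$, and $G$ are twice differentiable near a point $\bar x$, and their second derivatives are continuous at $\bar x$. We speak of the *Lipschitz case* when these derivatives are also Lipschitz continuous near $\bar x$.

With the Lagrangian $L(x,\lambda,\mu)=f(x)+\langle\lambda,F(x)\rangle+\langle\mu,G(x)\rangle$, the Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$
\frac{\partial L}{\partial x}(x,\lambda,\mu)=0,\quad F(x)=0,\quad \mu\ge0,\quad G(x)\le0,\quad \langle\mu,G(x)\rangle=0. \tag{1.2}
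$$

Let $(\bar x,\bar\lambda,\bar\mu)$ solve (1.2). Denote by $\bar Y$ the set of all multipliers associated with $\bar x$, by $\bar I=\{i\mid G_i(\bar x)=0\}$ the active set, and by $H$ the Hessian of $L(\cdot,\bar\lambda,\bar\mu)$ at $\bar x$. Our only further assumption is the second-order sufficient condition (SOSC)

$$
\langle H\xi,\xi\rangle>0\qquad\forall\,\xi\in\bar K\setminus\{0\}, \tag{1.3}
$$

where

$$
\bar K=\{\xi\in\ker F'(\bar x)\mid \langle f'(\bar x),\xi\rangle\le0,\ G'_{\bar I}(\bar x)\xi\le0\}.
$$

Since no constraint qualification is imposed, $\bar Y$ may contain more than one point, and the usual Newton method may lose its fast convergence. One remedy is stabilized sequential quadratic programming (SQP) [14, 5, 4, 8], which regularizes the dual step with a vanishing parameter. Izmailov and Solodov [7] took another route. They modify the optimality system once, using a projector obtained from a singular-value decomposition, and apply the Newton method to the result. Their main theorem [7, Theorem 2.4] gives local superlinear convergence for equality constraints under SOSC, and quadratic convergence in the Lipschitz case. It is extended to (1.1) in [7, Theorem 3.3].

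The proof in [7] starts from an error bound of Hager and Gowda [6]. It identifies the rank of $F'(\bar x)$ through the perturbation inequality for singular values, and then obtains convergence of the projectors from the theory of total projectors [10]. The Newton iteration is considered last.

We reverse this order. The iteration is easy to analyze for every projector near the exact one. Moreover, the modification vanishes at the starting point, so the length of the first step is at most a constant times the original residual. With the exact projector, that step at least halves the distance to the limit, and the error bound follows. The error bound in turn shows that the computed projector is near the exact one, so the same analysis applies to the actual method. The only tools used are elementary linear algebra, the mean value inequality, and, for inequality constraints, compactness of the unit sphere.

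Section 2 proves the theorem for equality constraints, and section 3 treats mixed constraints. Section 4 compares the argument with earlier ones and records what is borrowed. Vector norms are Euclidean, matrix norms are the induced ones, and $E$ is the identity matrix. Rates of convergence are Q-rates of the primal-dual sequence.

## 2. Equality-constrained problems

Let $m=0$ and write $z=(x,\lambda)$. System (1.2) becomes $\Phi(z)=0$, where

$$
\Phi(z)=\Big(\frac{\partial L}{\partial x}(z),\,F(x)\Big),\qquad
\Phi'(z)=\begin{pmatrix}\frac{\partial^2L}{\partial x^2}(z)&F'(x)^{\mathrm T}\\ F'(x)&0\end{pmatrix}.
$$

The derivative $\Phi'$ is continuous at every point of the form $(\bar x,\lambda)$. In the Lipschitz case, it is Lipschitz continuous near each such point.

Throughout this section, $\bar z=(\bar x,\bar\lambda)$ is a zero of $\Phi$ satisfying (1.3). Put $A=F'(\bar x)$, and let $\bar\Pi$ be the orthogonal projector onto $\ker A^{\mathrm T}=(\operatorname{im}A)^\perp$. Then

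$$
\bar Y=\bar\lambda+\operatorname{im}\bar\Pi,\qquad \bar K=\ker A .
$$

Given a starting point $\tilde z=(\tilde x,\tilde\lambda)$ and a projector $\Pi=\Pi^2$ in $\mathbf R^l$, the modified system of [7] is

$$
\Phi(z)+D(z-\tilde z)=0,\qquad D=\begin{pmatrix}0&0\\0&\Pi\end{pmatrix}.
$$

The Newton iteration for this system is

$$
z^0=\tilde z,\qquad z^{k+1}=z^k-\big(\Phi'(z^k)+D\big)^{-1}\big(\Phi(z^k)+D(z^k-\tilde z)\big). \tag{2.1}
$$

We first study (2.1) without asking how $\Pi$ was obtained.

**Proposition 2.1.** *There exist $\varepsilon,c>0$ such that the following assertions hold for every $\tilde z$ and every projector $\Pi$ with $\|\tilde z-\bar z\|\le\varepsilon$ and $\|\Pi-\bar\Pi\|\le\varepsilon$.*

(a) *Exactly one $\hat\lambda\in\bar Y$ satisfies $\Pi\hat\lambda=\Pi\tilde\lambda$, and $\|\hat\lambda-\bar\lambda\|\le2\|\tilde\lambda-\bar\lambda\|$.*

(b) *Iteration (2.1) is well defined. With $\hat z=(\bar x,\hat\lambda)$, for all $k$,*

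$$
\|z^k-\bar z\|\le5\|\tilde z-\bar z\|,\qquad \|(\Phi'(z^k)+D)^{-1}\|\le c,\qquad \|z^{k+1}-\hat z\|\le\tfrac12\|z^k-\hat z\|.
$$

*The convergence to $\hat z$ is superlinear, and in the Lipschitz case it is quadratic.*

*Proof.* For $\Pi=\bar\Pi$, the matrix $\Phi'(\bar z)+D$ is nonsingular. Indeed, suppose that

$$
H\xi+A^{\mathrm T}\eta=0,\qquad A\xi+\bar\Pi\eta=0 .
$$

The vectors $A\xi$ and $\bar\Pi\eta$ are orthogonal, so both vanish. The first equation then gives $\langle H\xi,\xi\rangle=0$, and $\xi=0$ by (1.3). Hence $A^{\mathrm T}\eta=0$, and so $\eta=\bar\Pi\eta=0$.

By continuity, we can therefore choose $c>0$ and $\varepsilon\in(0,1/2]$ such that

$$
\|(\Phi'(z)+D)^{-1}\|\le c,\qquad \|\Phi'(z)-\Phi'(w)\|\le\frac1{2c} \tag{2.2}
$$

whenever $\|\Pi-\bar\Pi\|\le\varepsilon$ and $z,w$ lie in the closed ball $\mathcal B$ of radius $5\varepsilon$ about $\bar z$.

(a) The matrix $T=E+\bar\Pi-\Pi$ satisfies $\|T^{-1}\|\le2$ and $\Pi T=\Pi\bar\Pi$. Thus

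$$
\hat\lambda=\bar\lambda+\bar\Pi T^{-1}(\tilde\lambda-\bar\lambda)
$$

belongs to $\bar Y$, satisfies $\Pi\hat\lambda=\Pi\tilde\lambda$, and obeys the stated bound. The difference $\eta$ of two such multipliers satisfies $\eta=(\bar\Pi-\Pi)\eta$, so it is zero.

(b) By (a), $\|\hat z-\bar z\|\le2\|\tilde z-\bar z\|$, and hence $\|\tilde z-\hat z\|\le3\|\tilde z-\bar z\|$. Suppose that $\|z^k-\hat z\|\le\|\tilde z-\hat z\|$, as is true for $k=0$. Then $\|z^k-\bar z\|\le5\|\tilde z-\bar z\|$, so $z^k\in\mathcal B$ and $z^{k+1}$ is defined. Since $\Phi(\hat z)=0$ and $D\hat z=D\tilde z$,

$$
(\Phi'(z^k)+D)(z^{k+1}-\hat z)=\Phi(\hat z)-\Phi(z^k)-\Phi'(z^k)(\hat z-z^k). \tag{2.3}
$$

The mean value inequality on the segment $[\hat z,z^k]\subset\mathcal B$ gives

$$
\|z^{k+1}-\hat z\|\le q_k\|z^k-\hat z\|,\qquad q_k=c\sup_{w\in[\hat z,z^k]}\|\Phi'(w)-\Phi'(z^k)\|.
$$

By (2.2), $q_k\le1/2$. This completes the induction and shows that $z^k\to\hat z$. As $\Phi'$ is continuous at $\hat z$, it follows that $q_k\to0$. In the Lipschitz case, $q_k=O(\|z^k-\hat z\|)$. □

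The projector $\bar\Pi$ is unavailable to an algorithm, but it can be used in a proof. Doing so gives the error bound.

**Proposition 2.2.** *With $\varepsilon$ and $c$ as above, $\|\tilde x-\bar x\|\le2c\|\Phi(\tilde z)\|$ whenever $\|\tilde z-\bar z\|\le\varepsilon$.*

*Proof.* Take one step of (2.1) with $\Pi=\bar\Pi$. The term $D(z^0-\tilde z)$ is zero, so Proposition 2.1(b) yields

$$
\|\tilde z-\hat z\|\le\|z^0-z^1\|+\|z^1-\hat z\|\le c\|\Phi(\tilde z)\|+\tfrac12\|\tilde z-\hat z\|.
$$

Hence $\|\tilde x-\bar x\|\le\|\tilde z-\hat z\|\le2c\|\Phi(\tilde z)\|$. □

We turn to the projector that is actually computed. For an $l\times n$ matrix $B$, let $u_1,\dots,u_l$ be an orthonormal basis of left singular vectors. Let $\sigma_1\ge\dots\ge\sigma_l\ge0$ be the corresponding singular values, with $\sigma_j=0$ for $j>n$. Then

$$
\|B^{\mathrm T}\eta\|^2=\sum_{j=1}^l\sigma_j^2\langle u_j,\eta\rangle^2\qquad\forall\,\eta\in\mathbf R^l. \tag{2.4}
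$$

For $t\ge0$, let $\Pi_t(B)$ be the orthogonal projector onto the span of those $u_j$ for which $\sigma_j\le t$. In particular, $\Pi_0(A)=\bar\Pi$. Let $\bar\sigma$ be the smallest positive singular value of $A$, with $\bar\sigma=1$ if $A=0$.

**Proposition 2.3.** *For every $l\times n$ matrix $B$ and every $t>0$,*

$$
\|\Pi_t(B)-\bar\Pi\|\le\frac{\delta}{t}+\frac{t+\delta}{\bar\sigma},\qquad\text{where }\delta=\|B-A\|.
$$

*Proof.* Write $\Pi=\Pi_t(B)$. By (2.4) and its counterpart for $A$, we have $\|B^{\mathrm T}\Pi\|\le t$ and, for all $\eta$,

$$
t\|(E-\Pi)\eta\|\le\|B^{\mathrm T}\eta\|,\qquad \bar\sigma\|(E-\bar\Pi)\eta\|\le\|A^{\mathrm T}\eta\|.
$$

Since $A^{\mathrm T}\bar\Pi=0$, it follows that

$$
t\|(E-\Pi)\bar\Pi\|\le\|B^{\mathrm T}\bar\Pi\|\le\delta,\qquad
\bar\sigma\|(E-\bar\Pi)\Pi\|\le\|A^{\mathrm T}\Pi\|\le t+\delta .
$$

The identity $\bar\Pi-\Pi=(E-\Pi)\bar\Pi-\big((E-\bar\Pi)\Pi\big)^{\mathrm T}$ now gives the assertion. □

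Thus any threshold with $\delta\ll t\ll1$ will do. By Proposition 2.2, a fractional power of the residual is such a threshold, and this is the choice made in [7].

**Algorithm 2.1** ([7, Algorithm 2.1]). Fix $\theta\in(0,1)$. Given $\tilde z$, set

$$
t=\|\Phi(\tilde z)\|^\theta,\qquad \Pi=\Pi_t(F'(\tilde x)),
$$

and generate $\{z^k\}$ by (2.1).

In [7], the same $\Pi$ is described by counting the number $r$ of singular values above $t$ and taking the last $l-r$ left singular vectors.

**Theorem 2.4** (Izmailov and Solodov). *Let $m=0$, let the smoothness assumptions of section 1 hold, and let $\bar z=(\bar x,\bar\lambda)$ solve (1.2) and satisfy the SOSC (1.3). Let $\mathcal U$ be any neighborhood of $\bar z$. If $\tilde z$ is sufficiently close to $\bar z$, then Algorithm 2.1 is well defined, and*

(a) *all iterates lie in $\mathcal U$;*

(b) *the iterates converge superlinearly, and in the Lipschitz case quadratically, to $(\bar x,\hat\lambda)$, where $\hat\lambda$ is the unique element of $\bar Y$ with $\Pi\hat\lambda=\Pi\tilde\lambda$.*

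*In addition, $\|\hat\lambda-\bar\lambda\|\le2\|\tilde\lambda-\bar\lambda\|$.*

*Proof.* Let $\rho=\|\Phi(\tilde z)\|$, so that $\rho\to0$ as $\tilde z\to\bar z$. By Proposition 2.2 and the differentiability of $F'$ at $\bar x$,

$$
\delta=\|F'(\tilde x)-A\|=O(\|\tilde x-\bar x\|)=O(\rho).
$$

If $\rho=0$, then $\delta=t=0$ and $\Pi=\bar\Pi$. Otherwise, Proposition 2.3 with $t=\rho^\theta$ gives

$$
\|\Pi-\bar\Pi\|=O(\rho^{1-\theta}+\rho^\theta).
$$

Hence Proposition 2.1 applies for all $\tilde z$ near $\bar z$, and it contains every assertion. In particular, (a) follows from $\|z^k-\bar z\|\le5\|\tilde z-\bar z\|$. □

*Remark 2.1.* Orthogonal projectors at distance less than one have equal rank. The rank identification $r=\operatorname{rank}A$ of [7, Proposition 2.2] is therefore a by-product of the proof.

*Remark 2.2.* SOSC was used only to deduce $\xi=0$ from $A\xi=0$ and $H\xi\in\operatorname{im}A^{\mathrm T}$. This implication is the definition of a noncritical multiplier (see [8]), so Theorem 2.4 holds with noncriticality in place of SOSC. We claim no novelty for this weakening, which is standard for stabilized methods [8, 9].

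*Remark 2.3.* Since $\frac{\partial L}{\partial x}(\bar x,\lambda^k)=A^{\mathrm T}(\lambda^k-\hat\lambda)$, the two blocks on the right of (2.3) are

$$
\Big[\frac{\partial L}{\partial x}(\bar x,\lambda^k)-\frac{\partial L}{\partial x}(z^k)-\frac{\partial^2L}{\partial x^2}(z^k)(\bar x-x^k)\Big]+(F'(x^k)-A)^{\mathrm T}(\lambda^k-\hat\lambda)
$$

and $F(\bar x)-F(x^k)-F'(x^k)(\bar x-x^k)$. In the Lipschitz case, this gives the refined estimate stated in [7, Remark 2.1]:

$$
\|z^{k+1}-\hat z\|=O\big(\|x^k-\bar x\|^2+\|x^k-\bar x\|\,\|\lambda^k-\hat\lambda\|\big).
$$

## 3. Mixed constraints

Now let $m$ be arbitrary, and write $z=(x,\lambda,\mu)$. The solutions of (1.2) are the zeros of the continuous mapping

$$
\Psi(z)=\Big(\frac{\partial L}{\partial x}(z),\ F(x),\ \min\{\mu,-G(x)\}\Big),
$$

where the minimum is componentwise. The method of [7] estimates the active set by the rule of Facchinei, Fischer, and Kanzow [2], and treats the selected constraints as equalities. To justify this, we need only the primal part of the error bound of [6], which has a short direct proof.

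**Proposition 3.1.** *Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ solve (1.2) and satisfy the SOSC (1.3). Then there is $M>0$ such that $\|x-\bar x\|\le M\|\Psi(z)\|$ for all $z$ near $\bar z$.*

*Proof.* Otherwise there are points $z^k\to\bar z$ with $t_k=\|x^k-\bar x\|>0$ and $\Psi(z^k)=o(t_k)$. Passing to a subsequence, we may assume that $x^k=\bar x+t_k\xi+o(t_k)$ with $\|\xi\|=1$. From $F(x^k)=o(t_k)$ we get $F'(\bar x)\xi=0$.

Put $a=G'(\bar x)\xi$. For each $i$,

$$
\min\{\mu_i^k/t_k,\ -G_i(x^k)/t_k\}\to0 .
$$

The second entry tends to $-a_i$ if $i\in\bar I$, and to $+\infty$ otherwise. Its limit cannot be negative, so $a_{\bar I}\le0$. If $a_i\ne0$, this limit is positive or $+\infty$, which forces $\mu_i^k=o(t_k)$ and, in particular, $\bar\mu_i=0$. Consequently,

$$
\langle\mu^k,a\rangle=o(t_k),\qquad \langle f'(\bar x),\xi\rangle=-\langle\bar\mu,a\rangle=0,\qquad \xi\in\bar K .
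$$

Expanding $f'$, $F'$, and $G'$ at $\bar x$, and using $(\lambda^k,\mu^k)\to(\bar\lambda,\bar\mu)$, we obtain

$$
o(t_k)=\frac{\partial L}{\partial x}(z^k)=\frac{\partial L}{\partial x}(\bar x,\lambda^k,\mu^k)+t_kH\xi+o(t_k).
$$

The inner product of $\xi$ with the first term on the right equals $\langle\mu^k,a\rangle=o(t_k)$. Hence $\langle H\xi,\xi\rangle=0$, contrary to (1.3). □

**Algorithm 3.1** ([7, Algorithm 3.1]). Fix $\tau\in(0,1)$. Given $\tilde z=(\tilde x,\tilde\lambda,\tilde\mu)$, set

$$
I=\{i=1,\dots,m\mid -G_i(\tilde x)\le\|\Psi(\tilde z)\|^\tau\}.
$$

Starting from $(\tilde x,\tilde\lambda,\tilde\mu_I)$, apply Algorithm 2.1 to the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0,\ \ G_I(x)=0. \tag{3.1}
$$

**Theorem 3.2** (Izmailov and Solodov). *Let the smoothness assumptions of section 1 hold, and let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ solve (1.2) and satisfy the SOSC (1.3). If $\tilde z$ is sufficiently close to $\bar z$, then $I=\bar I$ and Algorithm 3.1 is well defined. Its iterates converge superlinearly, and in the Lipschitz case quadratically, to a solution $(\bar x,\hat\lambda,\hat\mu_{\bar I})$ of the KKT system of (3.1). Moreover, $(\hat\lambda,\hat\mu_{\bar I})\to(\bar\lambda,\bar\mu_{\bar I})$ as $\tilde z\to\bar z$.*

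*Proof.* Let $\rho=\|\Psi(\tilde z)\|$, so that $\rho\to0$ as $\tilde z\to\bar z$. For $i\in\bar I$, Proposition 3.1 gives $|G_i(\tilde x)|=O(\rho)$, and so $-G_i(\tilde x)\le\rho^\tau$ for $\tilde z$ near $\bar z$. For $i\notin\bar I$, we have $-G_i(\tilde x)\to-G_i(\bar x)>0$, while $\rho^\tau\to0$. Thus $I=\bar I$.

Since $\bar\mu_i=0$ for $i\notin\bar I$, the point $(\bar x,\bar\lambda,\bar\mu_{\bar I})$ solves the KKT system of (3.1), and the corresponding Hessian of the Lagrangian is again $H$. Every $\xi\in\ker F'(\bar x)\cap\ker G'_{\bar I}(\bar x)$ is orthogonal to $f'(\bar x)$ by (1.2), and so belongs to $\bar K$. Therefore SOSC holds for (3.1), and Theorem 2.4 gives the remaining assertions. □

*Remark 3.1.* Complementarity constraints $H_1(x)\ge0$, $H_2(x)\ge0$, $\langle H_1(x),H_2(x)\rangle=0$ can be included in $F$ and $G$. Theorem 3.2 therefore covers the application in [7, section 4], provided that the resulting problem (1.1) has the stated smoothness and a multiplier satisfying SOSC.

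## 4. Comparisons with other approaches

The algorithms and both theorems are due to Izmailov and Solodov [7], and our contribution is the proof. Theirs is the only earlier proof of these two theorems known to us. The correspondence between the two arguments is as follows.

| Step | In [7] | Here |
|---|---|---|
| Error bound for equality constraints | Cited from [6] | One Newton step with $\bar\Pi$ |
| Identification of the rank | Proposition 2.2, using perturbation of singular values | Not needed |
| Convergence of $\Pi$ to $\bar\Pi$ | Proposition 2.3, using total projectors [10] | Two norm inequalities |
| The multiplier $\hat\lambda$ | Proposition 2.1, using stability of an auxiliary linear system | An explicit formula |
| Newton iteration | Nonsingularity, then a reference to the standard argument | The same nonsingularity, with the argument written out |
| Error bound for mixed constraints | Primal-dual bound cited from [6] | Primal bound proved directly |

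Several ingredients are borrowed. The nonsingularity computation in Proposition 2.1 and the reduction in Theorem 3.2 are those of [7]. The matrix $E+\bar\Pi-\Pi$ also occurs there, where it serves to cancel a factor in the auxiliary system. Proposition 2.3 is an elementary estimate of the $\sin\Theta$ type introduced by Davis and Kahan [1] and Wedin [13]. Bounding the distance to a limit by the length of a contracting step is the classical a posteriori estimate for contractions. Li and Milz [11, Proposition 2.3] recently used this principle to obtain a feasibility error bound. The point here is that the method under study, run with $\bar\Pi$, supplies the contraction, so that one convergence analysis serves twice.

Proposition 3.1 is a known statement, and its proof is a trimmed form of the normalization argument customary for KKT error bounds; see [6, 8, 12]. Primal error bounds are also central to [3, 16]. Because no dual distance is estimated, we need neither Hoffman's lemma nor the closedness of polyhedral cones.

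The closest later work known to us is the subspace-stabilized SQP method of Izmailov and Uskov [9], which also stabilizes the multipliers only along an approximation of $\ker A^{\mathrm T}$. Stabilized SQP [14, 5, 4, 8, 16] and Wright's active-set algorithm [15] use a vanishing regularization parameter instead. The convergence theorems for those methods concern different iterations, and we do not reprove them. As in [7], our results are local and do not address globalization.

## References

[1] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[2] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[3] D. Fernández, A. F. Izmailov, and M. V. Solodov, *Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization*, SIAM J. Optim., 20 (2010), pp. 3312–3334.

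[4] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[5] W. W. Hager, *Stabilized sequential quadratic programming*, Comput. Optim. Appl., 12 (1999), pp. 253–273.

[6] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[7] A. F. Izmailov and M. V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.

[8] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[9] A. F. Izmailov and E. I. Uskov, *Subspace-stabilized sequential quadratic programming*, Comput. Optim. Appl., 67 (2017), pp. 129–154.

[10] T. Kato, *Perturbation Theory for Linear Operators*, Springer-Verlag, Berlin, 1984.

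[11] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, preprint, arXiv:2610.38842, 2026.

[12] B. S. Mordukhovich and M. E. Sarabi, *Critical multipliers in variational systems via second-order generalized differentiation*, preprint, arXiv:1609.07199, 2016.

[13] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT, 12 (1972), pp. 99–111.

[14] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[15] S. J. Wright, *An algorithm for degenerate nonlinear programming with rapid local convergence*, SIAM J. Optim., 15 (2005), pp. 673–696.

[16] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, preprint, arXiv:2611.36313, 2026.
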